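\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Fast Derivatives for Products and Quotients of Multilinear Polynomials:\\
Subset Convolution in $2^n n^{1+o(1)}$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer function of a linear circuit is a quotient of two multilinear polynomials in $n$ parameters. We show that all $2^n$ mixed derivatives of such a quotient can be calculated with $2^n n^{1+o(1)}$ arithmetic operations, over any commutative ring in which $n!$ is invertible. The same bound holds for the subset convolution, which expresses the derivatives of a product. The classical bound is $O(2^n n^2)$, and recent fast transforms give $O(2^n n^{3/2})$ in characteristic zero. The exponent $1$ is optimal among algorithms that multiply values at points with nonzero coordinates: they need $(n/2+1)2^n$ points. The results are asymptotic, and index calculations are not counted.
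\end{abstract}

\tableofcontents

\section{Introduction}

A multilinear polynomial (MP) has the form
\[
P(x)=\sum_{S\subseteq[n]} r_S\prod_{i\in S}x_i,\qquad [n]=\{1,\dots,n\}.
\]
Let $\partial_S$ denote one differentiation in each $x_i$ with $i\in S$. Aronov \cite{Aronov} calculates all $\partial_SP$ in $O(n2^n)$ operations by the $FMPD$ algorithm, which is Yates's zeta transform \cite{Yates} placed between two scalings. His motivation is parameter optimization for linear circuits, whose transfer function is a quotient $P/Q$ of two MPs.

For that purpose the derivatives of $P$ and $Q$ are only input data. They still have to be combined by the Leibniz rule
\begin{equation}\label{eq:leibniz}
\partial_S(fg)=\sum_{A\subseteq S}\partial_Af\cdot\partial_{S\setminus A}g .
\end{equation}
For example, for $n=2$:
\[
\partial_{12}(fg)=\partial_{12}f\cdot g+\partial_1f\cdot\partial_2g+\partial_2f\cdot\partial_1g+f\cdot\partial_{12}g .
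\]
The derivatives of $f=P/Q$ are the solution of \eqref{eq:leibniz} with $g=Q$ and $fg=P$. This is the expensive part of the task.

The right side of \eqref{eq:leibniz} is the \emph{subset convolution}. It has $3^n$ terms in total. Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK} calculate it in $O(2^nn^2)$ operations by means of $O(n)$ zeta transforms, and the same order is known in automatic differentiation \cite{GLLZ}. Recent work of OpenAI and of Alman, surveyed in \cite{Tomar,Ye}, has lowered the cost of one transform. It gives $O(2^nn^{3/2+\varepsilon})$ ring operations for the subset convolution \cite[Section 5.6]{Tomar}, and $O(2^nn^{3/2})$ in characteristic zero with the circuits of \cite[Theorem 14.1]{Ye}. These are the best earlier bounds known to us. Speeding up the single transform further does not seem possible, since it needs $\Omega(2^n\sqrt n)$ operations if a theorem from a recent preprint is assumed \cite[Theorem E]{Tomar}.

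This article calculates the $O(n)$ transforms jointly, at $n^{o(1)}$ operations per output. If $n!$ is invertible, the subset convolution and the derivatives of $P/Q$ then take
\[
2^n\, n\cdot 2^{O((\log n)^{2/3})}=2^nn^{1+o(1)}
\]
operations (Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer}). Thus the derivatives of the whole transfer function cost, up to a factor $n^{o(1)}$, what $FMPD$ spends on its numerator. Repeated derivatives, exponentials and logarithms are covered too. Theorem~\ref{thm:lower} gives a lower bound that matches the exponent for evaluation at points with nonzero coordinates.

Evaluation on scaled grids comes from \cite{BHKK,Schost}. Our main tool is a fast calculation of sums over the neighbours in a hypercube. For a large batch of vectors over $\mathbb Q$, such a calculation is due to Alman, with a better bound than our Lemma~\ref{lem:batch}; see \cite[Lemma 15.2]{Ye}. That account suggested the plan of Lemma~\ref{lem:exchange}, which is also related to Sch\"onhage's identity \cite{Schoenhage}. We give a separate proof over $\Z$ and then remove the batch. It borrows Blom's symmetric polynomials \cite{Blom}, the completion of partial actions of right-angled Coxeter groups \cite{Haglund}, the commutators of Ben-Or and Cleve \cite{BenOr}, and the idea of working in occupied memory \cite{Catalytic}. No result of the 2026 preprints is used in the proofs.

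Throughout, $R$ is a commutative ring. We count the additions, subtractions and multiplications of a straight-line program, including multiplications by constants. Preparing the constants and the wiring is free.

\section{Algorithm for Product and Quotient Derivatives Calculation}\label{sec:alg}

A quotient of MPs is not multilinear, so we allow up to $d-1$ differentiations in each variable. Let $n,d\ge2$, put $\nu=n(d-1)$, and assume that $\nu!$ is invertible in $R$. The Taylor coefficients of a function at a point form an element of
\[
\cR_{n,d}=R[z_1,\dots,z_n]/(z_1^d,\dots,z_n^d).
\]
For $d=2$ they are the numbers $\partial_Sf$, and the product in $\cR_{n,2}$ is the subset convolution.

The task is: given $f,g\in\cR_{n,d}$, calculate one of
\begin{equation}\label{eq:ops}
fg,\qquad f/g\ \ (g(0)\text{ invertible}),\qquad \exp f\ \ (f(0)=0),\qquad \log f\ \ (f(0)=1).
\end{equation}
Regard $f$ and $g$ as polynomials of degree less than $d$ in each variable. Let $F$ be the result of the operation in $R[z]/(z_1,\dots,z_n)^{\nu+1}$. This ring maps onto $\cR_{n,d}$, so we need the coefficients of $F$ at $z^\alpha$ for $\alpha\in\{0,\dots,d-1\}^n$. Write $f^{[e]}$ for the homogeneous part of degree $e$, and $|\alpha|=\sum_i\alpha_i$.

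For a square matrix $X$, its \emph{Kronecker sum} with $m$ factors is
\[
\rho_m(X)=\sum_{i=1}^m I^{\otimes(i-1)}\otimes X\otimes I^{\otimes(m-i)} .
\]
Terms acting on different factors commute. Hence, with $[X,Y]=XY-YX$ and $T$ invertible,
\begin{equation}\label{eq:lie}
\rho_m([X,Y])=[\rho_m(X),\rho_m(Y)],\qquad
\rho_m(TXT^{-1})=T^{\otimes m}\rho_m(X)(T^{\otimes m})^{-1}.
\end{equation}
We use three matrices of order $d$, with $y\in[d]$ and $0\le j<d$:
\[
h=\operatorname{diag}(0,1,\dots,d-1),\qquad V_{y,j}=y^j,\qquad
\Delta_{j,y}=\frac{(-1)^{j+1-y}}{j!}\binom{j}{y-1}.
\]
Both $V$ and $\Delta$ are invertible. Put $K=\rho_n(VhV^{-1})$ and $K'=\rho_n(\Delta^{-1}h\Delta)$. These matrices act on tables of values on the grid $[d]^n$, where $K$ is the Euler operator $\sum_i z_i\,\partial/\partial z_i$.

The algorithm has three steps.
\begin{enumerate}
\item Calculate $\mu_0=V^{\otimes n}f$ and $\mu_j=K\mu_{j-1}$ for $j=1,\dots,\nu$. At every $y\in[d]^n$ solve the system
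\begin{equation}\label{eq:moments}
\sum_{e=0}^{\nu}e^j f^{[e]}(y)=\mu_j(y),\qquad j=0,\dots,\nu,
\end{equation}
for the numbers $f^{[e]}(y)$. Do the same for $g$.
\item At every $y$ apply the required operation to the univariate series $\sum_ef^{[e]}(y)t^e$ and $\sum_eg^{[e]}(y)t^e$ modulo $t^{\nu+1}$. The coefficients of the result are the numbers $F^{[e]}(y)$.
\item At every $y$ find $\psi_0(y),\dots,\psi_\nu(y)$ with $\sum_j\psi_j(y)e^j=F^{[e]}(y)$ for $e=0,\dots,\nu$. Output
\[
\Delta^{\otimes n}\bigl(\psi_0+K'(\psi_1+K'(\psi_2+\cdots+K'\psi_\nu))\bigr).
\]
\end{enumerate}

\begin{definition}
Steps 1--3 form the Fast Quotient Derivatives ($FQD$) algorithm.
\end{definition}

\begin{lemma}\label{lem:correct}
The $FQD$ output at $\alpha$ is the coefficient of $z^\alpha$ in $F$.
\end{lemma}
\begin{proof}
The matrix $\rho_n(h)$ multiplies the entry at $\alpha$ by $|\alpha|$, and $V^{\otimes n}$ evaluates a polynomial on the grid. By \eqref{eq:lie}, $\mu_j=V^{\otimes n}\rho_n(h)^jf$, which is \eqref{eq:moments}. The Vandermonde systems in Steps 1 and 3 are invertible because $\nu!$ is. Step 2 is correct because the substitution $z=ty$ is a ring homomorphism to $R[t]/(t^{\nu+1})$.

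By \eqref{eq:lie} again, the output at $\alpha$ equals
\[
\sum_j|\alpha|^j(\Delta^{\otimes n}\psi_j)(\alpha)=\bigl(\Delta^{\otimes n}F^{[|\alpha|]}\bigr)(\alpha).
\]
Row $j$ of $\Delta$ is the $j$th forward difference divided by $j!$. It sends $y^i$ to $0$ for $i<j$ and to $1$ for $i=j$. Every monomial $z^\beta\ne z^\alpha$ of total degree $|\alpha|$ has $\beta_i<\alpha_i$ for some $i$. So only $z^\alpha$ contributes, with factor $1$.
\end{proof}

\section{Operation Number in Product and Quotient Derivatives Calculation}

The algorithm applies $O(\nu)$ Kronecker sums. Calculated term by term, each takes about $n$ operations per entry for fixed $d$. This section lowers that number to $n^{o(1)}$. The constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Let $n,d\ge2$, and let $(n(d-1))!$ be invertible in $R$. Each operation in \eqref{eq:ops} can be executed in $\cR_{n,d}$ with
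\[
d^{\,n+3}\,n\cdot2^{O((\log n)^{2/3})}
\]
ring operations and, for the quotient, one inversion of $g(0)$. In particular, if $n!$ is invertible, the subset convolution takes $2^nn^{1+o(1)}$ operations.
\end{theorem}

\begin{theorem}\label{thm:sum}
Let $n,d\ge2$. Over every commutative ring, and for every matrix $X$ of order $d$, the matrix $\rho_n(X)$ can be applied to a vector with $d^{\,n+2}\cdot2^{O((\log n)^{2/3})}$ operations.
\end{theorem}

The essential case of Theorem~\ref{thm:sum} is
\[
U_n=\rho_n\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad (U_nf)(S)=\sum_{i\in S}f(S\setminus\{i\}).
\]
The matrix $A_k=U_k+U_k^{\mathsf T}$ is the adjacency matrix of the $k$-dimensional cube. We first show that many copies of $A_k$ are cheap to apply together. Then we use other coordinates of the $n$-dimensional cube to index the copies.

\subsection{The cost of a matrix}

\begin{definition}
An integer matrix $X$ of order $M$ has \emph{cost at most $c$} if it is a submatrix, with rows and columns taken in any order, of a product of $c$ integer matrices of order $cM$, each with at most $c$ nonzero entries in every row and column.
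\end{definition}

Fewer or smaller factors can be padded to this form. Permuting rows or columns preserves the cost. A direct sum of matrices of cost at most $c$ has cost at most $c$. Consequently, if $I_J\otimes X$ has cost at most $c$, then $I_{J'}\otimes X$ has cost at most $2c$ for all $J'\ge J$. We identify permutations with their matrices.

\begin{lemma}\label{lem:conv}
Take $m$ commuting involutions of a finite set. Any integer linear combination of their products has cost at most $4m+3$.
\end{lemma}
\begin{proof}
The matrix is a direct sum over the orbits. On an orbit it is the multiplication by a fixed element $g$ of a group ring $\Z[\F_2^{m'}]$ with $m'\le m$. So we may assume that there is one orbit and $m'=m$.

Let $\tau_1,\dots,\tau_m$ generate $\F_2^m$, and put $\eta_i=1+\tau_i$ and $\eta^A=\prod_{i\in A}\eta_i$. Then $\eta^A\eta^B=2^{|A\cap B|}\eta^{A\cup B}$. The changes between the bases $(\tau^A)$ and $(\eta^A)$ are Kronecker powers of integer $2\times2$ matrices, and take $m$ factors each.

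For $f=\sum f_A\eta^A$ put $\hat f(Y)=\sum_{A\subseteq Y}f_At^{|A|}$. Inclusion--exclusion gives
\[
\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}\hat f(Y)\hat g(Y)=\sum_{A\cup B=S}f_Ag_Bt^{|A|+|B|}.
\]
Replacing $t^{|S|+j}$ by $2^j$ yields the coefficient of $\eta^S$ in $fg$. The two subset sums take $m$ factors each. Inserting the powers of $t$, multiplying by $\hat g(Y)$, and the replacement take one factor each. All $4m+3$ factors have order at most $(2m+1)2^m$ and at most $2m+1$ nonzero entries in a row or column.
\end{proof}

\subsection{Exchanging two summation indices}

Fix $a\ge1$ and $q\ge2$, and put $\Sigma=[q]^a$. A \emph{table} is a map $s:[a]\times[q]\to[q]\cup\{*,\circ\}$, where $*$ and $\circ$ are dummy letters. A vector $u\in\Sigma$ selects one cell in each row and reads the word
\[
s(u)=(s(1,u_1),\dots,s(a,u_a)).
\]
A \emph{label} is a map $\ell:[a]\times[q]\to[q]\cup\{\star\}$ with exactly one $\star$ in each row. Let $u(\ell)\in\Sigma$ list the positions of the stars. There are $q^{aq}$ labels and $(q+2)^{aq}\le8^aq^{aq}$ tables.

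\begin{lemma}\label{lem:exchange}
Let $X_{u,\sigma}$, for $u,\sigma\in\Sigma$, be integer matrices of one order. Put $X_{u,\sigma}=0$ if $\sigma$ contains a dummy letter. Suppose that for every table $s$ the matrix
\[
Y_s=\sum_{u\in\Sigma}X_{u,s(u)}
\]
has cost at most $c$. Then the matrix $\bigoplus_\ell\sum_{\sigma\in\Sigma}X_{u(\ell),\sigma}$ has cost at most $8^ac+2aq+2$.
\end{lemma}
\begin{proof}
Let $e_j$, $e_*$, $e_\circ$ be the basis vectors indexed by the letters. Define a matrix $\Phi$ by its columns, and a matrix $\Psi$ by its rows, both indexed by $[q]\cup\{\star\}$:
\begin{align*}
\Phi_j&=e_j-e_*,& \Phi_\star&=\textstyle\sum_{j\in[q]}e_j+e_\circ-qe_*,\\
\Psi_j&=(e_j-e_\circ)^{\mathsf T},& \Psi_\star&=\bigl(\textstyle\sum_{j\in[q]}e_j+e_*\bigr)^{\mathsf T}.
\end{align*}
Let $\Pi_j=e_je_j^{\mathsf T}$. Direct multiplication gives
\begin{equation}\label{eq:cell}
\Psi\Phi=\operatorname{diag}(1,\dots,1,0),\qquad \Psi_\star\Pi_j\Phi_\star=1\quad(j\in[q]),
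\end{equation}
with the zero at position $\star$.

We have $\bigoplus_sY_s=\sum_{u,\sigma}\Pi_{u,\sigma}\otimes X_{u,\sigma}$. Here $\Pi_{u,\sigma}$ is the Kronecker product over all cells, with $\Pi_{\sigma_i}$ in cell $(i,u_i)$ and the identity in the other cells. Consider the entry of $\Psi^{\otimes aq}\Pi_{u,\sigma}\Phi^{\otimes aq}$ at two labels $\ell',\ell$. By \eqref{eq:cell} it vanishes unless $\ell$ and $\ell'$ hold the same letter, other than $\star$, in every cell not selected by $u$. Each row of a label contains a star. So the entry vanishes unless $\ell'=\ell$ and $u(\ell)=u$, and in that case it equals $1$.

The required matrix is therefore the submatrix, on the labels, of
\[
(\Psi^{\otimes aq}\otimes I)\Bigl(\bigoplus_sY_s\Bigr)(\Phi^{\otimes aq}\otimes I).
\]
After padding $\Phi$ and $\Psi$ to order $q+2$, each outer matrix is a product of $aq$ factors with at most $q+2$ nonzero entries in a row or column. The middle matrix needs $c$ factors, and two more to select its rows and columns. The order of every factor is at most $8^ac$ times that of the required matrix.
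\end{proof}

\subsection{Independent products of commuting involutions}

Fix an integer $D\ge1$ and a prime $q$ with $2^{D+1}<q\le2^{D+2}$. Put
\[
L=2D+1,\qquad b=D(D+1)/2,\qquad k=q^b .
\]
Then $2^{D^3/2}\le k\le2^{O(D^3)}$. We identify $[q]$ with $\F_q$, which contains $[L]$. Let $\cC$ be the set of symmetric polynomials $p\in\F_q[\xi,\eta]$ of degree less than $D$ in each variable. It has $k$ elements. Let $Z=\F_2^{\cC}$, with basis $(\varepsilon_p)$.

A \emph{share} is a pair $(v,\pi)$, where $v\in[L]$ and $\pi$ is a univariate polynomial over $\F_q$ of degree less than $D$. Two shares $(v,\pi)$ and $(v',\pi')$ \emph{agree} if they are equal, or if $v\ne v'$ and $\pi(v')=\pi'(v)$. A \emph{clique} is a set of pairwise agreeing shares. Every $p\in\cC$ gives a clique of size $L$,
\[
\bar p=\{(v,p(v,\cdot)):v\in[L]\}.
\]

\begin{lemma}\label{lem:clique}
Every clique lies in some $\bar p$. For a clique of size $D$ the polynomial $p$ is unique, and every share that agrees with all members of the clique lies in $\bar p$.
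\end{lemma}
\begin{proof}
Let $\{(v_i,\pi_i)\}$ be a clique of size $D$. Interpolation gives a unique $p$, of degree less than $D$ in each variable, with $p(v_i,\cdot)=\pi_i$. The polynomial $p(\xi,\eta)-p(\eta,\xi)$ vanishes at all pairs $(v_i,v_j)$, so $p$ is symmetric. If another share $(v,\pi)$ agrees with the clique, then $\pi(v_i)=\pi_i(v)=p(v,v_i)$ at $D$ points, so $\pi=p(v,\cdot)$. This also covers larger cliques. A smaller clique can be enlarged, because a new share has to meet fewer than $D$ interpolation conditions.
\end{proof}

\begin{lemma}\label{lem:group}
There are a finite group $G$ with $\log_2|G|\le2^{O(D^3)}$, an involution $\iota_g\in G$ for every share $g$, and a map $\phi_0:G\to Z$, with two properties.
\begin{enumerate}
\item If $g$ and $g'$ agree, then $\iota_g$ and $\iota_{g'}$ commute.
\item The products $w_p=\prod_{g\in\bar p}\iota_g$ satisfy $\phi_0(w_p\gamma)=\phi_0(\gamma)+\varepsilon_p$ for all $\gamma\in G$.
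\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of cliques of size at most $D$, including the empty one. By Lemma~\ref{lem:clique}, $|\Omega|\le2^Lk$. Write $\triangle$ for the symmetric difference. Define $\iota_g$ on $\Omega\times Z$ by
\[
\iota_g(T,z)=
\begin{cases}
(T,z)&\text{if $T\cup\{g\}$ is not a clique,}\\
(T\triangle\{g\},z)&\text{if $T\cup\{g\}$ is a clique of size at most $D$,}\\
(\bar p\setminus(T\cup\{g\}),\,z+\varepsilon_p)&\text{if $T\cup\{g\}\subseteq\bar p$ has size $D+1$.}
\end{cases}
\]
In the last case $p$ is unique, and the new clique has size $L-D-1=D$.

Fix $p$. Take the abelian group $2^{\bar p}\times Z$, with $\triangle$ as the operation on subsets, and its quotient by the subgroup generated by $(\bar p,\varepsilon_p)$. Since $L=2D+1$, each class has exactly one representative $(T,z)$ with $|T|\le D$. For $g\in\bar p$, the map $\iota_g$ acts on these representatives as the translation by $(\{g\},0)$. As every clique lies in some $\bar p$, it follows that $\iota_g^2=1$. It also follows that $\iota_g$ and $\iota_{g'}$ commute at $(T,z)$ whenever $T\cup\{g,g'\}$ is a clique.

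Suppose that $g$ and $g'$ agree but $T\cup\{g,g'\}$ is not a clique. Then one of them, say $g$, disagrees with some $g''\in T$, and $g''\ne g'$. So $\iota_g$ fixes $(T,z)$. It also fixes $\iota_{g'}(T,z)$. Indeed, in the first two cases of the definition of $\iota_{g'}$, the share $g''$ stays in the clique. In the third case $T\subseteq\bar p$, so $g\notin\bar p$. The new clique consists of $D$ members of $\bar p$, and $g$ disagrees with one of them by Lemma~\ref{lem:clique}. This proves property 1.

Let $G$ be the group generated by all $\iota_g$. Each of its elements permutes $\Omega$ and adds to $z$ a vector depending only on $T$. Hence $|G|\le|\Omega|!\,2^{k|\Omega|}$, which gives the size bound.

The description by translations shows that $w_p(\emptyset,z)=(\emptyset,z+\varepsilon_p)$. So the subgroup $H$ generated by all $w_p$ acts on $\{\emptyset\}\times Z$ by translations. This gives a homomorphism $\chi:H\to Z$ with $\chi(w_p)=\varepsilon_p$. Choose a representative $\gamma_0$ of each coset $H\gamma_0$, and put $\phi_0(w\gamma_0)=\chi(w)$ for $w\in H$. Property 2 follows.
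\end{proof}

\subsection{Many copies of the cube}

We apply Lemma~\ref{lem:exchange} twice. The first application gives a cheap sum of $k$ permutations that are independent in the sense of property 2.

\begin{lemma}\label{lem:free}
There are a set $\Gamma$ with $\log_2|\Gamma|\le2^{O(D^3)}$, permutations $\tilde w_p$ of $\Gamma$ for $p\in\cC$, and a map $\phi:\Gamma\to Z$ with $\phi(\tilde w_p\gamma)=\phi(\gamma)+\varepsilon_p$, such that for every $\cC'\subseteq\cC$ the matrix $\sum_{p\in\cC'}\tilde w_p$ has cost at most $2^{O(D^2)}$.
\end{lemma}
\begin{proof}
Take $a=L(L+1)/2$. Index the rows of a table by the unordered pairs $\{v,v'\}$ from $[L]$, allowing $v=v'$. Encode $p$ by the word $\sigma(p)\in\Sigma$ with letters $p(v,v')$. This encoding is injective. For $u\in\Sigma$, let $u|v\in[q]^L$ be the restriction of $u$ to the $L$ pairs that contain $v$.

The matrices will act on the set $G^\Sigma$. For a share $g=(v,\pi)$ and $\lambda\in[q]^L$, let $B(g,\lambda)$ multiply by $\iota_g$, on the left, every coordinate $u'$ with $u'|v=\lambda$. Put
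\[
w_{u,p}=\prod_{v\in[L]}B\bigl((v,p(v,\cdot)),\,u|v\bigr).
\]
The factors commute by property 1, and $w_{u,p}$ multiplies coordinate $u$ by $w_p$. Let $X_{u,\sigma(p)}=w_{u,p}$ for $p\in\cC'$, and let all other $X_{u,\sigma}$ be zero.

Fix a table $s$. If $B((v,\pi),\lambda)$ is a factor of some term of $Y_s$, then
\begin{equation}\label{eq:read}
\pi(v')=s\bigl(\{v,v'\},\lambda_{\{v,v'\}}\bigr)\qquad\text{for all }v'\in[L].
\end{equation}
So $v$ and $\lambda$ determine $\pi$, and at most $Lq^L$ different factors occur.

These factors commute. To see this, suppose that $B((v,\pi),\lambda)$ and $B((v',\pi'),\lambda')$ both act on coordinate $u'$. Then $\lambda=u'|v$ and $\lambda'=u'|v'$. If $v=v'$, the two factors coincide. Otherwise \eqref{eq:read} gives $\pi(v')=s(\{v,v'\},u'_{\{v,v'\}})=\pi'(v)$, so the shares agree and property 1 applies.

By Lemma~\ref{lem:conv}, $Y_s$ has cost at most $4Lq^L+3$. Let $\Gamma$ be the set of pairs $(\ell,\gamma)$ with $\ell$ a label and $\gamma\in G^\Sigma$. Put
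\[
\tilde w_p(\ell,\gamma)=(\ell,w_{u(\ell),p}\gamma),\qquad \phi(\ell,\gamma)=\phi_0(\gamma_{u(\ell)}).
\]
These definitions do not depend on $\cC'$, and the identity for $\phi$ is property 2. Lemma~\ref{lem:exchange} bounds the cost of $\sum_{p\in\cC'}\tilde w_p$ by $8^a(4Lq^L+3)+2aq+2=2^{O(D^2)}$. Finally, $\log_2|\Gamma|=aq\log_2q+q^a\log_2|G|\le2^{O(D^3)}$.
\end{proof}

The second application replaces these permutations by the coordinate flips of the cube.

\begin{lemma}\label{lem:batch}
There is a power of two $J$, with $\log_2J\le2^{O(D^3)}$, such that $I_J\otimes A_k$ has cost at most $2^{O(D^2)}$.
\end{lemma}
\begin{proof}
Now take tables with $b$ rows, so that $|\Sigma|=k$. Identify with $\Sigma$ both the set $\cC$ and the set of coordinates of $\F_2^k$. Let $\tau_\sigma$ flip coordinate $\sigma$, so that $A_k=\sum_\sigma\tau_\sigma$. On $\Gamma\times\F_2^k$ put $X_{u,\sigma}=\tilde w_u\otimes\tau_\sigma$.

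Fix a table $s$, and let $\cC'$ consist of those $u$ for which $s(u)$ has no dummy letter. Choose a linear map $\theta:Z\to\F_2^k$ that sends $\varepsilon_u$ to the unit vector with index $s(u)$, for all $u\in\cC'$. The permutation $\Theta(\gamma,x)=(\gamma,x+\theta\phi(\gamma))$ satisfies
\[
\Theta(\tilde w_u\otimes I)\Theta^{-1}=\tilde w_u\otimes\tau_{s(u)}\qquad(u\in\cC').
\]
Thus $Y_s=\Theta\bigl(\sum_{u\in\cC'}\tilde w_u\otimes I\bigr)\Theta^{-1}$, which has cost at most $2^{O(D^2)}$ by Lemma~\ref{lem:free}.

By Lemma~\ref{lem:exchange}, the matrix $\bigoplus_\ell\tilde w_{u(\ell)}\otimes A_k$ has cost at most $2^{O(D^2)}$. Up to the order of its rows, it is a direct sum of $q^{bq}|\Gamma|$ copies of $A_k$. Round the number of copies up to a power of two.
\end{proof}

\subsection{Removing the copies}

Fix $n$. For $m\le n$, let $\kappa(m)$ be the least number, at least $1$, such that $I_{2^{n-m}}\otimes U_m$ can be applied with $\kappa(m)2^n$ operations over $\Z$. Clearly $\kappa(1)=1$.

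\begin{lemma}\label{lem:step}
Suppose that $J$ is a power of two and $I_J\otimes A_k$ has cost at most $c$. Let $W$ be the least power of two greater than $c(c+1)$, and put $\beta=k+\log_2(WJ)$. If $m\beta\le n$, then $\kappa(mk)=O(c^5)\,\kappa(m)$.
\end{lemma}
\begin{proof}
Put $B=[W]\times[J]\times\{0,1\}^k$, and identify $\{0,1\}^n$ with $B^m\times\{0,1\}^{n-m\beta}$. For a matrix $X$ indexed by $B$, let $\|X\|$ be one plus the least number of operations per entry needed to apply $\rho_m(X)\otimes I$. Up to the order of the coordinates, $\rho_m(I_{WJ}\otimes U_k)$ is $I\otimes U_{mk}$. So we have to bound $\|I_{WJ}\otimes U_k\|$. By linearity and \eqref{eq:lie},
\begin{equation}\label{eq:rules}
\|X+Y\|\le\|X\|+\|Y\|,\qquad \|[X,Y]\|\le2\|X\|+2\|Y\| .
\end{equation}
A diagonal $X$ has $\|X\|\le2$. We say that $X$ \emph{maps $B'$ to $B''$} if its nonzero entries lie in the columns $B'$ and the rows $B''$.

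\emph{One matching.} Let $N$ map $B'$ to a disjoint set $B''$, with at most one nonzero entry in every row and column. Its nonzero positions form a directed matching on $B$. Extend it to a perfect directed matching, with $0/1$ matrix $N'$. After renaming the elements of $B$ we have $N'=I\otimes U_1$, so $\|N'\|\le\kappa(m)+1$. Let $\Lambda$ be the diagonal matrix of the row sums of $N$. It vanishes at the tail of every edge of $N'$ and at both ends of every added edge. Hence $N=[\Lambda,N']$ and $\|N\|\le8\kappa(m)$.

\emph{One factor.} Now allow up to $c$ nonzero entries in every row and column of $N$. By K\"onig's edge colouring theorem, $N$ is a sum of $c$ matrices of the previous kind. So $\|N\|\le8c\kappa(m)$.

\emph{A product.} Let $B_0,\dots,B_T\subseteq B$ be pairwise disjoint, and let $N_i$ be such a factor mapping $B_{i-1}$ to $B_i$. Split $N_T\cdots N_1$ into a left half $X$ and a right half $Y$. Disjointness gives $YX=0$, so $XY=[X,Y]$. Recursion on \eqref{eq:rules} yields
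\begin{equation}\label{eq:product}
\|N_T\cdots N_1\|\le4^{\lceil\log_2T\rceil}\cdot8c\kappa(m)\le32cT^2\kappa(m).
\end{equation}

For $r\in[W]$ and $e\in\Z/3\Z$, let $B_{r,e}$ be the set of triples $(r,j,x)\in B$ with $|x|\equiv e\pmod3$. Let $X_{r,e}$ be the part of $I_{WJ}\otimes A_k$ that maps $B_{r,e}$ to $B_{r,e+1}$. It contains only edges that increase the weight, so
\[
I_{WJ}\otimes U_k=\sum_{r,e}X_{r,e}.
\]
Fix $r,e$ and put $B_0=B_{r,e}$ and $B_{c+2}=B_{r,e+1}$. Among the triples with first entry different from $r$, choose disjoint sets $B_1,\dots,B_{c+1}$ of size $cJ2^k$. There is room because $W-1\ge c(c+1)$. Use the $c$ factors for $I_J\otimes A_k$ as $N_2,\dots,N_{c+1}$, and let $N_1$ and $N_{c+2}$ select the required columns and rows. Then $X_{r,e}=N_{c+2}\cdots N_1$. Summing \eqref{eq:product} over the $3W=O(c^2)$ pairs $(r,e)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
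Lemmas~\ref{lem:batch} and~\ref{lem:step} give an absolute constant $C\ge1$ with the following property. For every $D\ge1$ there is a $k$ with $2^{D^3/2}\le k\le2^{CD^3}$ such that
\[
\kappa(mk)\le2^{CD^2}\kappa(m)\qquad\text{whenever }m\,2^{CD^3}\le n .
\]
Start with $m=1$, and write $y=\log_2(n/m)$. While $y\ge C$, take the largest $D$ with $CD^3\le y$ and replace $m$ by $mk$. This multiplies the bound on $\kappa$ by at most $2^{Cy^{2/3}}$. Since $y<C(D+1)^3\le8CD^3$, it lowers $y$ by at least $D^3/2\ge y/(16C)$. The values of $y$ thus decrease geometrically from $\log_2n$, and the sum of their powers $y^{2/3}$ is $O((\log n)^{2/3})$. We end with
\[
n/2^C<m\le n,\qquad \kappa(m)\le2^{O((\log n)^{2/3})}.
\]

Split the $n$ coordinates into $O(1)$ groups of size at most $m$. The part of $U_n$ belonging to a group is the commutator of two matrices: the diagonal matrix counting the ones in that group, and $U_m$ acting on $m$ coordinates that include the group. Hence $U_n$ takes $2^{O((\log n)^{2/3})}$ operations per entry.

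Finally, let $E_{ij}$ be a matrix unit of order $d$ with $i\ne j$. Fix the positions that hold letters other than $i$ and $j$, together with those letters. This splits $\rho_n(E_{ij})$ into a direct sum of matrices $U_{n'}$ with $n'\le n$. The matrices $\rho_n(E_{ii})$ are diagonal, and $\rho_n(X)=\sum_{i,j}X_{ij}\rho_n(E_{ij})$ has $d^2$ terms.
\end{proof}

\subsection{The total}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We count the operations of $FQD$ per grid point. There are at most three Kronecker powers $V^{\otimes n}$ or $\Delta^{\otimes n}$. Applied one factor at a time, they take $O(nd)$ operations. There are at most $3\nu$ applications of $K$ or $K'$. By Theorem~\ref{thm:sum} they take $\nu d^2\,2^{O((\log n)^{2/3})}$ operations.

The remaining work is univariate. If $\nu!$ is invertible in $R$, each of the following takes $O(\nu\log^3\nu)$ operations \cite{CK,MCA,Tellegen}:
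\begin{itemize}
\item a product, exponential or logarithm modulo $t^{\nu+1}$, or a reciprocal given the inverse of the constant term;
\item interpolation at the nodes $0,\dots,\nu$, as in Step 3;
\item the transposed interpolation, which solves \eqref{eq:moments}.
\end{itemize}
The constant term of the denominator is $g(0)$ at every grid point, so one inversion suffices. Since $\nu<nd$, the total per grid point is $d^3n\,2^{O((\log n)^{2/3})}$. Correctness is Lemma~\ref{lem:correct}.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let MPs $P$ and $Q$ be given by their coefficients, and let $Q(x)$ be invertible. For fixed $d\ge2$ with $(n(d-1))!$ invertible in $R$, all $d^n$ derivatives of $P/Q$ at $x$ of order less than $d$ in each variable can be calculated with $d^nn^{1+o(1)}$ ring operations and one inversion.
\end{corollary}
\begin{proof}
The Taylor coefficients of $P$ and $Q$ are obtained by applying $\bigotimes_i\left(\begin{smallmatrix}1&x_i\\0&1\end{smallmatrix}\right)$, with $O(n2^n)$ operations and no division. Apply Theorem~\ref{thm:main}, and multiply the coefficient of $z^\alpha$ by $\prod_i\alpha_i!$.
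\end{proof}

The table compares the algorithms for $d=2$ over a field of characteristic zero.
\begin{center}
\begin{tabular}{|l|c|}
\hline
\textbf{Algorithm for the product} & \textbf{Operations per derivative}\\ \hline
Leibniz rule \eqref{eq:leibniz} & $O(1.5^n)$\\ \hline
Separate classical transforms \cite{BHKK} & $O(n^2)$\\ \hline
Separate fast transforms \cite{Tomar,Ye} & $O(n^{3/2})$\\ \hline
$FQD$ & $n^{1+o(1)}$\\ \hline
\end{tabular}
\end{center}
The hidden constants are very large. We claim neither a gain for practical $n$ nor numerical stability, and Theorem~\ref{thm:main} does not cover small positive characteristic.

\section{Fast Quotient Derivatives and FFT}

Multiplication by FFT evaluates both factors at a set of points, multiplies the values, and recovers the result linearly. The product in $FQD$ has the same form if Step 2 is executed by evaluation at $2\nu+1$ nonzero values of $t$. It then uses at most $(2\nu+1)d^n$ points $ty$, all with nonzero coordinates. An elementary argument shows that this order cannot be lowered.

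\begin{theorem}\label{thm:lower}
Let $R$ be a field, and let $\Xi\subseteq(R\setminus\{0\})^n$ be a finite set. Suppose that there are elements $c_\xi\in\cR_{n,d}$ such that
\[
fg=\sum_{\xi\in\Xi}f(\xi)g(\xi)\,c_\xi\quad\text{in }\cR_{n,d}
\]
for all polynomials $f,g$ of degree less than $d$ in each variable. Then $|\Xi|\ge d^n+\nu d^{n-1}$. For $d=2$ this is $(n/2+1)2^n$.
\end{theorem}
\begin{proof}
Put $O=\{0,\dots,d-1\}^n$. The products $fg$ span the polynomials of degree at most $2d-2$ in each variable. So if such a polynomial vanishes on $\Xi$, it has no monomial with exponent in $O$.

Choose a path $v_0=0,v_1,\dots,v_\nu=(d-1,\dots,d-1)$ in which each step raises one coordinate by $1$. Let $O^+=\bigcup_j(v_j+O)$. For $j<\nu$, one face of the box $v_j+O$ misses all later boxes, and it has $d^{n-1}$ points. Hence $|O^+|\ge d^n+\nu d^{n-1}$.

If $|\Xi|<|O^+|$, some nonzero polynomial $F$ with exponents in $O^+$ vanishes on $\Xi$. Take the least $j$ for which $v_j+O$ contains an exponent of $F$. Then $z^{v_j}$ divides every monomial of $F$. The polynomial $F/z^{v_j}$ still vanishes on $\Xi$, since the points have nonzero coordinates. It has degree at most $2d-2$ in each variable and a monomial with exponent in $O$. This is a contradiction.
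\end{proof}

In particular, suppose that an algorithm over $\mathbb C$ maps the variables to elements of a finite abelian group, performs one convolution on that group, and reads the subset convolution from it linearly. The characters supply the points of Theorem~\ref{thm:lower}, so the group has at least $(n/2+1)2^n$ elements. Such an algorithm cannot improve on $FQD$ by more than a factor $n^{o(1)}$, however fast its Fourier transform is. Whether an algorithm of another kind can reach $o(n2^n)$ operations remains open.

\begin{thebibliography}{99}
\bibitem{Aronov} V. Aronov. Fast derivatives for multilinear polynomials. arXiv:1911.02235, 2019.
\bibitem{Yates} F. Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.
\bibitem{BHKK} A. Bj\"orklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets M\"obius: fast subset convolution. STOC 2007.
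\bibitem{GLLZ} A. Griewank, L. Lehmann, H. Leovey, M. Zilberman. Automatic evaluations of cross-derivatives. \emph{Math. Comp.} 83, 2014.
\bibitem{Tomar} T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
\bibitem{Ye} L. Ye. Depth--size tradeoffs for the Walsh--Hadamard transform. arXiv:2612.27217, 2026.
\bibitem{Schost} \'E. Schost. Multivariate power series multiplication. ISSAC 2005.
\bibitem{Schoenhage} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.
\bibitem{Blom} R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT 1984.
\bibitem{Haglund} F. Haglund. Finite index subgroups of graph products. \emph{Geom. Dedicata} 135, 2008.
\bibitem{BenOr} M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.} 21, 1992.
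\bibitem{Catalytic} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC 2014.
\bibitem{CK} D. G. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Inform.} 28, 1991.
\bibitem{MCA} J. von zur Gathen, J. Gerhard. \emph{Modern Computer Algebra}, 3rd ed., Chapters 8--10. Cambridge University Press, 2013.
\bibitem{Tellegen} A. Bostan, G. Lecerf, \'E. Schost. Tellegen's principle into practice. ISSAC 2003.
\end{thebibliography}

\end{document}
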